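# An Exact Data-Rate Theorem for Event-Triggered Control with Bounded Successive Dropouts and No Acknowledgements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which discrete-time linear plants can be kept bounded, under bounded disturbances, when an event-triggered sensor measures the state and transmits over a lossy network. Packets take $q$ values and may occupy a fraction $r$ of the time slots. At most $M-1$ successive packets are dropped, and the controller cannot tell a dropout from silence. We give an explicit number $C(q,M,r)$ such that a stabilizable plant can be kept bounded if and only if the product of the moduli of its unstable eigenvalues is less than $e^{C(q,M,r)}$. Acknowledgements and an exact model cannot improve this limit. A single scheme attains it without acknowledgements and without knowing $M$ or the constant plant matrices. In contrast, for $r=1$ and $M\ge2$, acknowledgements strictly enlarge the class of stabilizable plants when the input has a sufficiently long dead time.

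## I. Introduction

Event-triggered control saves network resources by letting the sensor decide when to transmit. Part of the saving comes from the information carried by silence: if no packet arrives, the controller learns that no event occurred. Packet dropouts spoil this inference. Without acknowledgement (ACK) messages, the sensor is also unsure of what the controller has received.

A standard loss model in this area is the Maximum Allowable Number of Successive Dropouts (MANSD), used for instance in [1]. Dolk and Heemels [2] designed triggers for this model that do not need ACK messages. Their conditions are sufficient, and their packets carry real numbers.

Necessary and sufficient conditions are known for other links. The data-rate theorem [3] covers periodic transmission of finite packets without losses. Pearson, Hespanha and Liberzon [4] found the exact limit for a lossless link on which silence is free and packets are costly. The information in event times under bounded delay was studied in [5]. Data rates under channel blackouts and under denial of service were studied in [6] and [7]. Reference [8] gives bounds for uncertain plants with periodic transmissions and random losses.

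For memoryless channels, Matveev and Savkin [9] showed that boundedness under disturbances is governed by the zero-error feedback capacity [10]. Their work and [11] use the plant itself as a feedback channel. This capacity has also been characterized for finite-state channels whose state is known at both ends [12], and for finite-state additive noise [13]. A MANSD link with silence belongs to neither class. Its state is the number of packets lost since the last delivery, which depends on the sensor's decisions and is hidden from the controller.

The starting point of this paper is the work of Garcia and Antsaklis [14]. They proposed a model-based trigger for uncertain plants under a MANSD, which sends the real-valued state and uses neither ACK messages nor the value of the MANSD. They also observed that the controller cannot distinguish a lost update from one that was never sent. This raises two questions. How much of the advantage of event triggering survives that ambiguity? How much is given up by having no acknowledgements and no exact model?

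We answer both for finite packets, assuming state measurements, a common clock and no network delay. If the sensor may use every slot, the product of the moduli of the unstable eigenvalues must be less than the root $\rho_*>1$ of

$$\sum_{t=1}^{\infty}\min\{1,\;q\rho_*^{-t}\}=M. \tag{1}$$

For packets with no payload ($q=1$) this gives $\rho_*=1+1/M$. For large $M$ we have $\rho_*^M\to eq$, whereas a periodic sensor is limited to $q^{1/M}$. Theorem 2 gives the exact limit for every transmission rate and shows that one ACK-free scheme attains it for all plants and all $M$ at once. Theorem 3 shows that this depends on the plant responding promptly to its input.

Section II formulates the problem, and Section III computes how much information the link can carry. Section IV contains the stabilization results. Section V gives examples, including a simple optimal trigger for scalar plants. Conclusions are drawn in Section VI.

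## II. Problem Statement

Consider the plant

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad t=0,1,2,\dots, \tag{2}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $(A,B)$ is constant and stabilizable. Its instability is measured by

$$H(A)=\sum_{|\lambda|>1}\ln|\lambda|,$$

where the sum runs over the eigenvalues of $A$ with multiplicity. If (2) is a sampled continuous-time plant, the sampling period is a minimum inter-event time, so Zeno behavior cannot occur.

In slot $t$ the sensor measures $x_t$ and chooses $s_t\in\{0,1,\dots,q\}$, where $q\ge1$. The value $0$ means silence, and any other value is a *packet*. The controller receives $y_t=s_t$ unless the packet is dropped, in which case $y_t=0$. The MANSD is $M-1$, with $M\ge1$: of any $M$ successive packets, at least one is delivered. Dropouts are otherwise arbitrary.

A *scheme* consists of deterministic maps, which may depend on $t$, that produce $u_t$ from $y_0,\dots,y_t$ and produce $s_t$ from the sensor's information. In an *ACK-free* scheme that information is $x_0,\dots,x_t$. In a scheme *with ACK messages* it also includes $y_0,\dots,y_{t-1}$.

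**Definition 1.** Let $0<r\le1$. A scheme *stabilizes the plant at rate $r$* if for every $D>0$ there is $c<\infty$ with the following property. Whenever $\|x_0\|\le D$, $\sup_t\|w_t\|\le D$, and the dropouts respect the MANSD, then for all $t$ we have $\|x_t\|\le c$ and at most $rt+c$ packets are sent in the first $t$ slots.

We now define the limit. For $\theta\ge1$ and $k=0,\dots,M-1$, let $\rho_k(\theta)$ be the unique root $\rho>1$ of

$$(\rho-1)\,\rho^{k}\sum_{j=k+1}^{M}\theta^{j}=q .$$

Put

$$\rho(\theta)=\min_{0\le k<M}\rho_k(\theta),\qquad C(q,M,r)=\min_{\theta\ge1}\big[\ln\rho(\theta)+r\ln\theta\big]. \tag{3}$$

The function $\rho(\theta)$ is continuous and exceeds one, so the minimum is attained and $C>0$. Equivalently, $\rho(\theta)$ is the largest $\rho>1$ such that

$$\sum_{j=k+1}^{M}\theta^j\le\sum_{t>k}q\rho^{-t},\qquad k=0,\dots,M-1. \tag{4}$$

For $M=1$ we have $\rho(\theta)=1+q/\theta$, which corresponds to the lossless problem of [4].

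## III. Packet Dropouts Analysis

In this section the sensor is given ACK messages. They will be removed in Section IV.

A *strategy* $\sigma$ of length $T$ chooses the symbol in each of the slots $1,\dots,T$ as a function of the earlier outputs. An output word $y$ is *compatible* with $\sigma$ if $\sigma$ can produce it without $M$ successive packets being dropped. The pair $(\sigma,y)$ determines which packets are sent and which are dropped. Let $p(\sigma,y)$ be the number sent.

A *$(T,P)$-code* is a family of strategies of length $T$, one for each message, such that no word is compatible with two messages and $p(\sigma,y)\le P$ for every compatible pair. A code can be started in any slot, since earlier dropouts only restrict the network further.

**Theorem 1.**

(a) For every $\theta\ge1$, a $(T,P)$-code has at most $\rho(\theta)^T\theta^P$ messages.

(b) For every $R<C(q,M,r)$ and all sufficiently large $T$, there is a $(T,rT)$-code with at least $e^{RT}$ messages.

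*Proof of (a).* Let $\rho=\rho(\theta)$. Choose $k$ for which (4) is an equality, and call the common value $\Theta$. A *gap* is the time between successive deliveries, with the first gap measured from slot $0$.

Let the network act randomly. At the start and after each delivery, it draws $j\in\{k+1,\dots,M\}$ with probability $\theta^j/\Theta$, drops $j-1$ packets, and delivers the next one. Let $\mu_\sigma$ be the resulting law of the output under $\sigma$. If $\mu_\sigma(y)>0$ and $y$ has $d$ deliveries, then all its gaps exceed $k$. Moreover, $(\sigma,y)$ determines the first $d$ draws $j_1,\dots,j_d$, so

$$\mu_\sigma(y)\le\Theta^{-d}\theta^{j_1+\dots+j_d}\le\Theta^{-d}\theta^P .$$

Define a second law $Q$ on output words by drawing (gap, symbol) pairs independently. Each pair with gap $t>k$ has probability $\rho^{-t}/\Theta$, and these probabilities sum to one by the choice of $k$. A gap exceeds $s$ with probability $\min\{1,\rho^{k-s}\}\ge\rho^{-s}$. Hence $Q(y)\ge\Theta^{-d}\rho^{-T}$ for the words above, and

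$$\mu_\sigma(y)\le\rho^T\theta^PQ(y).$$

The support of each $\mu_\sigma$ therefore has $Q$-measure at least $\rho^{-T}\theta^{-P}$. The supports for different messages are disjoint, which proves (a). $\square$

For part (b) we need a way to spread $M$ attempts over the slots that follow a delivery.

**Proposition 1.** Let $\theta\ge1$ and $\rho=\rho(\theta)$. There are random integers $1\le t_1<\dots<t_M$ such that

$$\sum_{j=1}^M\theta^j\Pr(t_j=t)\le q\rho^{-t}\qquad\text{for all }t\ge1. \tag{5}$$

*Proof.* We use a variant of the wrap-around rule of machine scheduling [15]. Write $c_t=q\rho^{-t}$. The indices $j\le M$ with $\theta^j\le c_j$ form an initial segment $1,\dots,k$, possibly empty. Set $t_j=j$ for these indices. If $k=M$ we are done.

Otherwise $c_t<\theta^{k+1}\le\theta^j$ for all $t,j>k$. Starting at the origin, lay half-open intervals $I_{k+1},\dots,I_M$ of lengths $\theta^{k+1},\dots,\theta^M$ end to end. Again starting at the origin, lay half-open intervals $I'_{k+1},I'_{k+2},\dots$ of lengths $c_{k+1},c_{k+2},\dots$ end to end. By (4), the second family covers the first.

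Draw $U$ uniformly from $[0,1)$. Let $\xi_j$ be the point at relative position $U$ in $I_j$, and define $t_j$ by $\xi_j\in I'_{t_j}$. Successive points $\xi_j$ are at least $\theta^{k+1}$ apart, so the $t_j$ are strictly increasing. For $t>k$, the left side of (5) equals $\sum_j|I_j\cap I'_t|\le c_t$. For $t\le k$ it equals $\theta^t\le c_t$. $\square$

*Proof of Theorem 1(b).* We shrink a list of candidate messages in rounds, following the list-reduction method of [10], [16]. A virtual queue [17] adjusts $\theta$ so that the packet budget holds for every dropout pattern.

*Step 1: one round.* Define a random strategy $\sigma$ of length $L$ as follows. At the start and after each delivery, it takes a fresh independent schedule from Proposition 1. It transmits $t_1,\dots,t_M$ slots later, until the next delivery occurs. Packet symbols are independent and uniform. All draws are made in advance, so $\sigma$ is a random element of the finite set of strategies of length $L$. Let $\kappa$ be the size of that set.

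Fix a word $y$. The expectation of $\theta^{p(\sigma,y)}\mathbf 1\{y\text{ compatible with }\sigma\}$ is a product over the gaps of $y$ and its final silent stretch. A gap $t$ ending in a given symbol contributes

$$q^{-1}\sum_j\theta^j\Pr(t_j=t)\le\rho^{-t}.$$

In a final stretch of length $s\ge0$, compatibility requires that only $j-1<M$ packets are sent, and then $t_j>s$. This stretch contributes at most $\sum_j\theta^j\Pr(t_j>s)\le q\rho^{-s}/(\rho-1)$. Thus, for every $y$ and $p$,

$$\Pr\big(y\text{ compatible with }\sigma,\ p(\sigma,y)=p\big)\le\frac{q}{\rho-1}\,\rho^{-L}\theta^{-p}. \tag{6}$$

Fix $0<\varepsilon<C/3$ and put $J=\lceil C/(r\varepsilon)\rceil$. For $\lambda\in\{0,\varepsilon,\dots,(J-1)\varepsilon\}$, use the strategy above with $\theta=e^\lambda$. For $\lambda=J\varepsilon$, use the strategy that is always silent. By (3), $\ln\rho(e^\lambda)\ge C-\lambda r$. Hence, for large $L$ and all these values of $\lambda$, the probability in (6) is at most

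$$\exp\big(-L(C-\varepsilon)-\lambda(p-rL)\big). \tag{7}$$

For the silent strategy this holds because $p=0$ and (7) is then at least one. Fix such an $L$ that also satisfies $M\lceil\log_2(L+1)\rceil\le\varepsilon L$.

*Step 2: the code.* One bit can be sent without error in $M$ slots, by sending either $M$ packets or none. Both ends keep a list of messages, initially all $N_1$ of them, and a backlog, initially $b_1=0$. Round $i=1,\dots,K$ proceeds as follows.

1. Set $\lambda_i=\varepsilon\lfloor b_i/L\rfloor$ and take the corresponding distribution on strategies. By a fixed rule, assign a strategy to each of the $N_i$ listed messages, using each $\sigma$ at most $\lceil N_i\Pr(\sigma)\rceil$ times.
2. The sensor runs the strategy of the true message. It then reports, bit by bit, the number $p_i$ of packets it sent in those $L$ slots.
3. Both ends delete the messages that disagree with the output or with $p_i$. They set $e_i=p_i-rL$ and $b_{i+1}=\max\{0,b_i+e_i\}$.

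The true message is never deleted. After round $K$, the sensor sends its position in the list bit by bit.

*Step 3: the budget.* We have $|e_i|\le L$, and $e_i<0$ when $\lambda_i=J\varepsilon$. By induction $b_i<(J+1)L$. So $\lambda_i$ is always one of the allowed values, and

$$\sum_ip_i\le rKL+(J+1)L .$$

Summing $b_{i+1}^2\le b_i^2+2b_ie_i+L^2$ gives $\sum_ib_ie_i\ge-KL^2/2$. Since $|\lambda_i-\varepsilon b_i/L|\le\varepsilon$, it follows that

$$\sum_i\lambda_ie_i\ge-2\varepsilon KL. \tag{8}$$

*Step 4: the list size.* Let $\pi_i$ be the smaller of $1$ and the value of (7) in round $i$. Then $N_{i+1}\le\pi_iN_i+\kappa$, and (8) gives

$$N_{K+1}\le N_1e^{-KL(C-3\varepsilon)}+K\kappa .$$

Take $N_1=\lfloor e^{KL(C-3\varepsilon)}\rfloor$. The final position then needs $O(\log K)$ bits. The code uses at most $KL(1+\varepsilon)+O(\log K)$ slots and $KL(r+\varepsilon)+O(\log K)$ packets.

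For large $T$, choose $K=\lfloor T/(L(1+2\varepsilon/r))\rfloor$ and pad with silence. The result is a $(T,rT)$-code, and $T^{-1}\ln N_1$ tends to $(C-3\varepsilon)/(1+2\varepsilon/r)$. This exceeds $R$ when $\varepsilon$ is small. $\square$

**Corollary 1.** We have $C(q,M,1)=\ln\rho_*$, where $\rho_*$ solves (1), and

$$\frac{1+\ln q}{M+1}\le\ln\rho_*\le\frac{1+\ln q}{M}. \tag{9}$$

For fixed $q$ and $M$, as $r\to0$,

$$C(q,M,r)=\frac rM\ln\frac{eqM}{r}+o(r). \tag{10}$$

*Proof.* For $\rho>1$,

$$\sum_{t\ge1}\min\{1,q\rho^{-t}\}=\min_{k\ge0}\Big(k+\sum_{t>k}q\rho^{-t}\Big).$$

Comparing with (4) gives $\rho(1)=\rho_*$. Take the schedule of Proposition 1 for $\theta=1$. Since $t_j\ge j$, for $1\le\theta<\rho_*$ we have

$$\sum_{j=k+1}^M\theta^j\le\mathbb E\sum_{j=k+1}^M\theta^{t_j}\le\sum_{t>k}q(\rho_*/\theta)^{-t}.$$

Thus $\rho(\theta)\ge\rho_*/\theta$, an inequality that is trivial for $\theta\ge\rho_*$. So for $r=1$ the minimum in (3) is at $\theta=1$.

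The sum in (1) lies between $I-1$ and $I$, where $I=\int_0^\infty\min\{1,q\rho_*^{-t}\}\,dt=(1+\ln q)/\ln\rho_*$. This gives (9).

Finally, $\ln\rho(\theta)\sim q\theta^{-M}$ as $\theta\to\infty$, and the minimizers in (3) tend to infinity as $r\to0$. Minimizing $(1\pm\varepsilon)q\theta^{-M}+r\ln\theta$ and letting $\varepsilon\to0$ gives (10). $\square$

## IV. Stability and the Role of Acknowledgements

We can now state the main result.

**Theorem 2.** Fix the dimensions $n,m$, the number $q\ge1$ of packet values, and $r\in(0,1]$.

(a) Suppose that a scheme stabilizes (2) at rate $r$ when the MANSD is $M-1$. The scheme may use ACK messages and may depend on $A$, $B$ and $M$. Then

$$H(A)<C(q,M,r). \tag{11}$$

(b) There is one ACK-free scheme, depending only on $n,m,q,r$, that stabilizes (2) at rate $r$ for every stabilizable $(A,B)$ and every $M$ satisfying (11). Its control input is also bounded.

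*Proof of (a).* Since $C>0$, we may assume $H(A)>0$. Let $c\ge1$ be the constant of Definition 1 for $D=1$. Put $\eta=1/(c\|A\|)$ and apply the disturbance $w_t=\eta Ax_t$. If $\|x_0\|\le1$, induction and causality give $\|x_t\|\le c$ and $\|w_t\|\le1$ for all $t$. The closed loop then obeys

$$x_{t+1}=A'x_t+Bu_t,\qquad A'=(1+\eta)A,\qquad H(A')>H(A).$$

On the unstable invariant subspace of $A'$, the map $(A')^T$ (the $T$-th power) multiplies volume by $e^{TH(A')}$. In the unit ball of this subspace, take a maximal set of initial states whose images are pairwise more than $2c$ apart. Balls of radius $2c$ around these images cover the image of the unit ball. So the set has at least $e^{TH(A')}(2c)^{-n}$ elements.

Each of these initial states defines a strategy of length $T$ that sends at most $rT+c$ packets. If two of them shared a compatible word, they would receive the same inputs. Their states at time $T$ would then be more than $2c$ apart, which is impossible. Hence they form a $(T,rT+c)$-code. Theorem 1(a) and $T\to\infty$ give $H(A')\le C$, and (11) follows. $\square$

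Part (b) uses a model-based protocol that works when the model is close to the plant. As in [9], [11], the controller marks each delivery with a small input, which the sensor detects in the state.

**Proposition 2.** Let $(\hat A,\hat B)$ be stabilizable, with $\hat B\ne0$ and $H(\hat A)<C(q,\hat M,r)$. There are a power of two $N$, constants $G\ge1$ and $\delta>0$, and for each scale $S>0$ an ACK-free protocol for a frame of $N$ slots, with these properties.

(i) For any plant, a sensor that starts the frame with $\|x\|\le S$ is silent in the first slot and sends at most $rN$ packets.

(ii) For any received symbols, $\|u_t\|\le GS$. The controller ignores the first slot, and it applies $u=0$ throughout the frame if it receives nothing in the other slots.

(iii) Suppose that both ends run the protocol, $M=\hat M$, $\|A-\hat A\|<\delta$, $\|B-\hat B\|<\delta$, and $\|w_t\|\le\delta S$. If $\|x\|\le S$ at the start of the frame, then $\|x\|\le S$ at the start of the next frame.

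*Proof.* See Appendix A. $\square$

*Proof of Theorem 2(b).* We search through a sequence of models, as in universal adaptive control [18], [19]. The additional difficulty is that the two ends must agree on the current model with no ACK messages and no known bound on the dropouts.

*Levels.* For each $\hat M$, the open neighborhoods in Proposition 2(iii) cover the set of all pairs to which that proposition applies. Take a countable subcover. List the resulting protocols, for all $\hat M$, in one sequence of *levels* $i=1,2,\dots$ in which each protocol appears infinitely often. Write $N_i,G_i,\delta_i$ for the constants of level $i$.

Choose powers of two $F_1<F_2<\cdots$ with $F_i\ge N_i$. The odd multiples of $F_i$ are the slots *reserved* for level $i$. These sets of slots are disjoint. Define the scales

$$S_1=1,\qquad S_i=2\,i^{(2i+2)F_i}\,G_{i-1}S_{i-1}.$$

Frames of level $i$ start at the multiples of $N_i$.

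*The sensor.* It starts at level 1. At the start of each frame of its current level $i$, it tests whether $\|x\|\le S_i$. If so, it runs protocol $i$ at scale $S_i$. If not, it moves to level $i+1$ and announces the change by sending one packet in each of the next $i+1$ slots reserved for that level. It sends nothing else during the announcement. It resumes testing at the next multiple of $N_{i+1}$ after the last of these slots.

*The controller.* Its level is the largest $i$ for which it has received a packet in a slot reserved for $i$, or 1 if there is none. When its level increases, it abandons its current frame. It runs the protocol of its level at the scale of that level. This is well defined, because a slot reserved for $i$ is the first slot of a frame of level $i$.

*Agreement.* A slot reserved for a level $j\ge i$ is a multiple of $N_i$, so by (i) it is never used in a frame of level $i$. Thus the controller's level never exceeds the sensor's. If $i\ge M$, the announcement of level $i$ contains at least $M$ successive packets, so it brings the controller to level $i$.

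Also, all inputs applied before the sensor's first test at level $i$ have norm at most $G_{i-1}S_{i-1}$. Indeed, the numbers $G_jS_j$ increase with $j$, and a controller that has already reached level $i$ applies zero until that test, by (ii).

*The scale overtakes the state.* Fix $(A,B,M)$ satisfying (11), with $B\ne0$, and fix $D$. Put $\gamma=\|A\|+\|B\|+1$. If level $i$ is reached, let $X_i$ be the norm of the state at its first test. Thus $X_1\le D$.

Consider the last successful test at level $i-1$, or the first test at that level if none succeeded. From then until the first test at level $i$, at most $N_{i-1}+2iF_i+N_i\le(2i+2)F_i$ slots pass. Therefore

$$X_i\le\gamma^{(2i+2)F_i}\max\{X_{i-1},\,G_{i-1}S_{i-1},\,D\}. \tag{12}$$

This bounds each $X_i$ uniformly over the initial states, disturbances and dropouts. Once $i\ge\gamma$ and $S_{i-1}\ge D$, it also gives

$$X_i/S_i\le\tfrac12\max\{X_{i-1}/S_{i-1},\,1\}.$$

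Hence there is $i_0$, depending only on $\gamma$ and $D$, such that $X_i\le S_i$ at every level $i\ge i_0$ that is reached.

*The search stops.* Choose $i_*\ge\max\{i_0,M,2\}$ such that the protocol of level $i_*$ covers $(A,B,M)$ and $\delta_{i_*}S_{i_*}\ge D$. If the sensor reaches this level, the controller reaches it too, and the first test succeeds. By (iii), all later tests succeed. So the level never exceeds $i_*$, and $\|u_t\|\le G_{i_*}S_{i_*}$.

Every slot comes at most $(2i_*+2)F_{i_*}$ slots after a test at which $\|x\|\le\max\{X_i,S_i\}$ for some $i\le i_*$. Together with (12), this bounds the state uniformly. By (i), the first $t$ slots contain at most $rt+F_{i_*}+i_*^2$ packets.

If $B=0$, then $A$ is stable and the state is bounded whatever the input. Since $S_i\to\infty$, the level is again bounded, and the same conclusions hold. $\square$

**Remark 1.** Bounded measurement noise $v_t$ is covered, because $x_t+v_t$ satisfies (2) with disturbance $w_t+v_{t+1}-Av_t$. Exponential convergence, as obtained in [14], also follows. Suppose that $w=0$, $(e^\alpha A,B)$ is stabilizable, and $H(e^\alpha A)<C$. Under (11) the last two conditions hold for all small $\alpha>0$. Running the scheme on $e^{\alpha t}x_t$ and multiplying its input by $e^{-\alpha t}$ gives $\|x_t\|\le ce^{-\alpha t}$.

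In the scheme above, the sensor sees the effect of a delivery one slot later. We next show that some promptness is essential. Consider a plant with dead time $\tau$,

$$x_{t+1}=Ax_t+Bu_{t-\tau}+w_t,\qquad u_t=0\ \text{ for }t<0. \tag{13}$$

**Theorem 3.** Let $r=1$, $q\ge1$ and $M\ge2$, and let $(A,B)$ be stabilizable.

(a) With ACK messages, (13) can be stabilized for every $\tau$ if $H(A)<\ln\rho_*$.

(b) There are $\tau_0$ and $C'<\ln\rho_*$, depending only on $q$ and $M$, such that no ACK-free scheme stabilizes (13) when $\tau\ge\tau_0$ and $H(A)>C'$. This holds even if the plant and $M$ are known.

The proof uses the following fact, in which $I$ denotes mutual information.

**Proposition 3.** Let $M\ge2$. There are $L$, $C'<\ln\rho_*$, and a random dropout rule $W(y\mid z)$ on input words $z$ of length $L$ with the following properties. The rule delivers the first packet and never drops $M$ successive packets. For every random input word $Z$, the output $Y$ satisfies $I(Z;Y)\le LC'$.

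*Proof.* See Appendix B. $\square$

*Proof of Theorem 3.* With ACK messages the sensor can reproduce all past inputs. It therefore knows the augmented state $(x_t,u_{t-1},\dots,u_{t-\tau})$. The augmented plant is stabilizable and has the same value of $H$. Theorem 2(b) and Corollary 1 give (a).

For (b), take $\tau_0=L$ and suppose that an ACK-free scheme stabilizes (13). Set $w=0$ and let $T$ be a multiple of $L$. The volume argument in Theorem 2(a) gives at least $e^{TH(A)}(2c)^{-n}$ initial states, no two of which can produce the same output word of length $T$. Let $x_0$ be uniform on this set.

Divide time into blocks of length $L$. Since $\tau\ge L$, the input word $Z_b$ of block $b$ is a function of $x_0$ and the outputs $Y_{<b}$ of earlier blocks. So the network can apply $W$ to each block with fresh randomness. This respects the MANSD, because the first packet of each block is delivered. The output determines $x_0$, and hence

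$$TH(A)-n\ln(2c)\le\sum_bI(x_0;Y_b\mid Y_{<b})\le\sum_bI(Z_b;Y_b\mid Y_{<b})\le TC'.$$

Letting $T\to\infty$ gives $H(A)\le C'$. $\square$

## V. Examples

We first compare (11) with time-triggered control. If the transmission slots are fixed in advance, the network can deliver only every $M$-th packet. At most $q^{(rT+c)/M}$ output words then occur, so stabilization requires $H(A)\le(r/M)\ln q$. By (10), the limit for event triggering exceeds this by an unbounded factor as $r\to0$. By (9), for $r=1$ and large $M$, silence is worth one extra nat for every $M$ slots.

A second benchmark removes the ambiguity of silence by repeating each symbol, silence included, for $M$ slots. For $r=1$ it reaches $e^{H(A)}<(q+1)^{1/M}$. The table gives the limits on $e^{H(A)}$ for $M=2$ and $r=1$.

| Packet values | Periodic | Repetition | Exact limit $\rho_*$ |
|---|---|---|---|
| $q=1$ | $1$ | $\sqrt2$ | $3/2$ |
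| $q=2$ | $\sqrt2$ | $\sqrt3$ | $2$ |
| any $q\ge2$ | $\sqrt q$ | $\sqrt{q+1}$ | $(1+\sqrt{1+4q})/2$ |

With one-bit packets, an event-triggered sensor that may lose every second packet has the same limit as a periodic sensor that loses none.

For a known scalar plant, neither block codes nor extra marking inputs are needed. A *window trigger* works in cycles. At the start of a cycle the sensor stores the state. Each of finitely many slots of the cycle has up to $q$ prescribed intervals, called *cells*. In each slot, the sensor transmits if the stored state lies in one of the cells of that slot, and the packet names the cell. A cycle ends at the first delivery.

**Theorem 4.** Consider $x_{t+1}=ax_t+u_t+w_t$ with $r=1$ and $1\le|a|<\rho_*$. Suppose that $a$, $M$, and a bound $D$ on $|x_0|$ and $|w_t|$ are known. Then there is an ACK-free window trigger that keeps the state bounded.

*Proof.* Put $c_t=q\rho_*^{-t}$, and let $k$ be the number of $t\ge1$ with $c_t\ge1$. By (1), $\sum_{t>k}c_t=M-k$.

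We split the positive integers into $M$ groups, each with $\sum c_t\ge1$. The indices $1,\dots,k$ form singletons. Give each of the other $M-k$ groups an initial deficit of one, and place $t=k+1,k+2,\dots$ in order. Just before $t$ is placed, the total deficit is

$$\sum_{s\ge t}c_s=(M-k)\,c_t/c_{k+1}>(M-k)\,c_t .$$

So some group has deficit greater than $c_t$. Put $t$ in that group and reduce its deficit by $c_t$. All deficits stay positive and their sum tends to zero, so each of these groups has sum exactly one.

Choose $\rho\in(|a|,\rho_*)$. Each group has a finite subset with $\sum q\rho^{-t}>1$. Give each slot $t$ in this subset $q$ cells of half-width $S\rho^{-t}$. Lay the cells of each group end to end so that they cover $[-S,S]$, using the excess length to keep every center away from zero. The layout is chosen for $S=1$ and then scaled.

Suppose a cycle starts with $|x|\le S$. The stored state lies in cells of at least $M$ different slots, so a delivery occurs. The controller applies zero until then. If the delivery is in slot $t$ of the cycle and names a cell with center $\zeta$, the controller applies $u=-a^t\zeta$. The next state has modulus at most

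$$(|a|/\rho)^tS+D\sum_{j=0}^{t-1}|a|^j .$$

There are finitely many cells. So for large $S\ge D$, this bound is at most $S$, and every such input has $|u|>2D$. The sensor then recognizes the end of the cycle exactly, by the test $|x_{t+1}-ax_t|>D$. $\square$

For a numerical instance, take $a=1.45$, $M=2$, $q=1$, $|x_0|\le1$ and $|w_t|\le0.002$. Repetition cannot stabilize this plant, since $a>\sqrt2$. The following cells can.

| Slot of the cycle | Cell | Bound on the modulus of the next state |
|---|---|---|
| 1 | $[-1,\ 0.36]$ | 0.988 |
| 2 | $[-1,\ -0.08]$ | 0.973 |
| 3 | $[0.36,\ 1]$ | 0.985 |
| 4 | $[-0.08,\ 0.36]$ | 0.988 |
| 5 | $[0.36,\ 0.66]$ | 0.986 |
| 6 | $[0.66,\ 0.86]$ | 0.967 |
| 7 | $[0.86,\ 1]$ | 0.999 |

Slots $\{1,3\}$ cover $[-1,1]$, and so do slots $\{2,4,5,6,7\}$. Every delivery causes an input of modulus at least $0.464$, which the sensor detects. The state returns to $[-1,1]$ within seven slots, although the packets carry no data and are never acknowledged.

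## VI. Conclusions

Condition (11) is necessary and sufficient for event-triggered stabilization with state measurements, finite packets, a transmission budget and a MANSD. It does not change when ACK messages, the plant model and the value of the MANSD are all withheld. With unrestricted transmission rate, $M\ge2$ and a long enough dead time, withholding ACK messages strictly lowers the limit.

These results concern feasibility. The universal scheme can have very large transients, and it relies on constant plant parameters. The exact ACK-free limit for plants with dead time remains open.

## Appendix A

*Proof of Proposition 2.* Fix $R$ with $H(\hat A)<R<C(q,\hat M,r)$. A frame consists of one idle slot, $T$ coding slots and $n$ control slots, where $N=1+T+n$ is a large power of two.

*Targets.* The image of the unit ball under $\hat A^N$ can be covered by $c_n\prod_i\max\{1,\varsigma_i\}$ balls of radius $1/4$. Here $\varsigma_i$ are the singular values of $\hat A^N$, and $c_n$ depends only on $n$. The product equals $\max_{0\le k\le n}\|\wedge^k\hat A^N\|$, which is $e^{NH(\hat A)+o(N)}$ by the spectral radius formula.

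Let $\Pi$ be the orthogonal projection onto the reachable subspace of $(\hat A,\hat B)$. Stabilizability gives $\|(I-\Pi)\hat A^N\|\le1/4$ for large $N$. Projecting the centers of the balls gives a set $V$ of reachable vectors such that, whenever $\|x\|\le S$,

$$\|\hat A^Nx-Sv\|\le S/2\quad\text{for some }v\in V. \tag{14}$$

For large $N$, Theorem 1(b) provides a $(T,rT)$-code with at least $|V|+1$ messages. At most one message is compatible with the all-silent word. Discard it, keep $|V|$ of the others, and label them by the elements of $V$. Fix this $N$. Choose $b$ with $\|\hat Bb\|=1$, and choose $\xi>0$ with

$$4\xi\sum_{j=0}^{N-1}\|\hat A^j\|\le\tfrac12. \tag{15}$$

*Controller.* It applies zero in the idle slot. In a coding slot it applies $u_t=3\xi Sb$ if $y_t\ne0$, and zero otherwise. If the received word is compatible with a message $v$, it uses the last $n$ slots to apply inputs that steer the model from $0$ to $-Sv$. Otherwise it applies zero in those slots. Every input is $S$ times one of finitely many fixed vectors. This defines $G\ge1$ and proves (ii).

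*Sensor.* It chooses $v$ satisfying (14) for the state at the start of the frame, and runs the strategy of $v$ in the coding slots. In place of an ACK message, it assumes $y_t=s_t$ if $\|x_{t+1}-\hat Ax_t\|>3\xi S/2$, and $y_t=0$ otherwise. It stops transmitting after $\lfloor rT\rfloor$ packets, and it is silent outside the coding slots. This proves (i).

*Invariance.* Put $\hat\gamma=\|\hat A\|+\|\hat B\|+3$ and $\delta=\min\{1,\ \xi/(3G\hat\gamma^N)\}$. Under the hypotheses of (iii), the input bound alone gives $\|x_t\|\le\hat\gamma^NGS$ throughout the frame. Hence

$$\|x_{t+1}-\hat Ax_t-\hat Bu_t\|\le\delta(\hat\gamma^NG+G+1)S\le\xi S .$$

In a coding slot, $\|x_{t+1}-\hat Ax_t\|$ is therefore at least $2\xi S$ after a delivery and at most $\xi S$ otherwise. So the sensor infers every output correctly, its packet limit never blocks the strategy, and the controller decodes $v$.

Let $x$ be the state at the start of the frame. The final state equals $\hat A^Nx-Sv$ plus the response of the model to the marking inputs, the model error and the disturbance. These perturbations total at most $4\xi S$ per slot. By (14) and (15), the final state has norm at most $S$. $\square$

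## Appendix B

*Proof of Proposition 3.* Write $\rho=\rho_*$. For any law $Q$ that is positive on the possible outputs,

$$I(Z;Y)=\mathbb E\ln\frac{W(Y\mid Z)}{Q(Y)}-\mathrm{KL}(P_Y\,\|\,Q). \tag{16}$$

For fixed $L$ and $W$, the maximum of $I(Z;Y)$ over input laws is attained. It is therefore enough to find $L$ and $W$ for which this maximum is less than $L\ln\rho$.

**Case $q=1$.** Here $\rho=1+1/M$. Let $W$ deliver the first packet. After each delivery it draws $j$ uniformly from $\{1,\dots,M\}$, drops $j-1$ packets and delivers the next. Let $Q$ make the outputs independent, each equal to $1$ with probability $1/(M+1)$. A word with $d$ deliveries has $Q(y)=M^{-d}\rho^{-L}$ and $W(y\mid z)\le M^{1-d}$. By (16),

$$I(Z;Y)\le L\ln\rho+\ln M-\mathrm{KL}(P_Y\|Q).$$

Suppose that for every $L$ some input has $I(Z;Y)\ge L\ln\rho$. Then $\mathrm{KL}(P_Y\|Q)\le\ln M$. Divergence from a product law is superadditive over disjoint windows. So we can choose $t=t(L)$ such that the law of $(Y_t,\dots,Y_{t+M+2})$ converges to its law under $Q$. Along a subsequence, the law of $(Z_{t+1},\dots,Z_{t+M+2})$ given $Y_t=1$ converges to a law $\nu$ on words $z\in\{0,1\}^{M+2}$.

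Let $g_1,\dots,g_d$ be positive integers with sum at most $M+2$. Mark off consecutive segments of these lengths at the start of $z$. Let $E(g_1,\dots,g_d)$ be the event that each segment ends with a one and contains at most $M$ ones.

Given $Z$ and $Y_t=1$, the next $d$ gaps equal $g_1,\dots,g_d$ with probability $M^{-d}$ on this event, and with probability zero off it. Under $Q$ the same gaps have probability $M^{-d}\rho^{-(g_1+\dots+g_d)}$. Hence

$$\nu\big(E(g_1,\dots,g_d)\big)=\rho^{-(g_1+\dots+g_d)}. \tag{17}$$

If all $g_i\le M$, this event contains the event $E(1,\dots,1)$ with the same total length. By (17) the two have equal measure. So, $\nu$-almost surely, if some position can be reached from position $0$ by steps of length at most $M$ that all land on ones, then every entry up to that position is a one.

On $E(M+1,1)$, the entries $z_1,\dots,z_M$ are not all ones. By the preceding observation they are then almost surely all zero, so $z=0^M11$. In the same way, $z=10^M1$ almost surely on $E(1,M+1)$. These two words are different, and both lie in $E(M+2)$ because $M\ge2$. Now (17) gives $\rho^{-(M+2)}\ge2\rho^{-(M+2)}$, a contradiction.

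**Case $q\ge2$.** At $\rho=q$ the sum in (1) would equal $1+1/(q-1)\le M$, so $\rho\le q$. Let $k$ be the number of $t\ge1$ with $q\rho^{-t}\ge1$. Then

$$1\le k<M,\qquad\sum_{t>k}q\rho^{-t}=M-k,\qquad\rho^M>q. \tag{18}$$

Let $h$ be the binary entropy function. Choose $\beta\in(0,1/4)$ with $h(2\beta)+(\ln q)/M<\ln\rho$. Call a packet a *break* if there is a next packet and it comes at least two slots later. We define $W$ separately on two classes of input words. Conditioning on the class costs at most $\ln2$ in mutual information, so it suffices to bound each class.

*Fewer than $\beta L$ breaks.* Deliver packets number $1,M+1,2M+1,\dots$. The transmission slots form at most $\beta L+1$ runs, so they can be chosen in at most $e^{Lh(2\beta)+o(L)}$ ways. At most $L/M+1$ symbols are delivered. Counting outputs gives

$$I(Z;Y)\le L\big[h(2\beta)+(\ln q)/M\big]+o(L). \tag{19}$$

*At least $\beta L$ breaks.* Fix $0<\delta<1/M$. Take a stationary renewal process on the integers whose increments equal $k$ with probability $\delta$ and are otherwise uniform on $\{k+1,\dots,M\}$. Deliver the first packet and every packet whose number is a renewal point. This respects the MANSD, and each integer is a renewal point with probability at least $1/M$. For large $L$ there are at least two deliveries.

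Consider the $d$ gaps after the second delivery. All are at least $k$. Let $v$ of them come from increments equal to $k$, and let $v'\le v$ of them last exactly $k$ slots. Both $d$ and $v'$ are functions of $y$. Put $\omega(y)=\delta^{v'}(M-k)^{-(d-v')}$. Then

$$W(y\mid z)\le\delta^v(M-k)^{-(d-v)}\le\omega(y)\,(\delta M)^{v-v'}.$$

There are at most $(qL)^2$ choices for the first two deliveries, and the later gaps sum to at most $L$. By (18), the sum of $\omega$ over all possible outputs satisfies

$$\sum_y\omega(y)\le(qL)^2\rho^L\sum_{d<L}\Big(q\delta\rho^{-k}+\frac{\sum_{t>k}q\rho^{-t}}{M-k}\Big)^d\le q^2L^3\rho^L(1+q\delta)^L .$$

An increment $k$ that starts at a break lasts more than $k$ slots, so it contributes to $v-v'$. This applies to every break except the first packet and those among the last $k$ packets. Thus, for every input word in this class,

$$\mathbb E[v-v']\ge\delta(\beta L-k-1)/M .$$

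Applying (16) with $Q$ proportional to $\omega$ gives

$$I(Z;Y)\le L\Big[\ln\rho+q\delta-\frac{\beta\delta}{M}\ln\frac1{\delta M}\Big]+o(L). \tag{20}$$

For small fixed $\delta$, the brackets in (19) and (20) are both less than $\ln\rho$. The terms $o(L)$ are uniform over input laws, so a sufficiently large $L$ completes the proof. $\square$
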